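# Beating √T with an Offline Oracle: Adversarial Online Regression for Smooth Non-Convex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

For a Lipschitz model with $d$ parameters, exponential weights has $O(d\log T)$ regret under the square loss on every data sequence. When the model is non-convex and is accessed through a linearly perturbed offline training oracle, the best known guarantee is the $\mathrm{poly}(d)\sqrt T$ regret of Follow-the-Perturbed-Leader (FTPL). We show that the optimal exponent is $1/3$ for models with Lipschitz gradients. Our algorithm uses the same oracle as FTPL and assumes nothing about contexts or labels. It tunes the covariance of its perturbation by maximizing a determinant, so that the gain from averaging the perturbed leaders pays for their instability. For models with $k$ bounded derivatives, a second algorithm has regret exponent $2/(k+2)$. Finally, every learner making at most $2^d$ oracle calls can be forced to incur regret $\Omega(T^{1/(k+1)})$, already in dimension $O(\log T)$.

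## 1 Introduction

The curvature of a loss function largely determines how quickly one can learn online. For a Lipschitz model with $d$ parameters, general Lipschitz losses allow regret $\tilde O(\sqrt{dT})$, while the square loss allows $O(d\log T)$ (Vovk, 2001; Cesa-Bianchi and Lugosi, 2006). Neither bound needs convexity in the parameters. Both, however, are obtained by integrating over the parameter space. For a model such as a neural network, the available primitive is training.

Agarwal, Gonen and Hazan (2019) formalized training as an oracle that minimizes a cumulative loss plus a linear term. Suggala and Netrapalli (2020) proved that FTPL with this oracle has regret $\mathrm{poly}(d)\sqrt T$. Charikar, Pabbaraju and Tewari (2026) obtained faster rates when the cumulative loss is strongly convex *in the parameters*. The square loss of a nonlinear model is curved only *in the prediction*, and to our knowledge $\sqrt T$ has remained the best bound for it on arbitrary data. This leaves a basic question:

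> *Can a learner with an offline oracle exploit the curvature of the square loss for a non-convex model on adversarial data? If so, what is the optimal rate?*

We show that it can, and that the optimal exponent is $1/3$ when the model has Lipschitz gradients. Up to rescaling, this covers networks with smooth activations, bounded inputs and bounded weights. Our contributions are the following.

- **Regret $T^{1/3+o(1)}$ on adversarial data.** The algorithm makes $\mathrm{poly}(d,T)$ calls to the standard oracle. The model may be arbitrarily misspecified, and each label may depend on the current prediction. The result extends to all Lipschitz losses that are strongly convex in the prediction.
- **Faster rates for smoother models.** With $k$ bounded derivatives, the exponent is at most $2/(k+2)$. Both algorithms rest on a procedure that lists all near-minimizers of a randomly tilted non-convex function.
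- **A lower bound.** No oracle-efficient learner has exponent below $1/(k+1)$. This matches our upper bound for $k=2$ and FTPL for $k=1$. For $k\ge3$, our bounds determine the exponent only up to a factor of two.

## 2 Related Works

**Oracles in Online Learning.** FTPL reduces online linear optimization to offline optimization (Kalai and Vempala, 2005). For general experts, an unperturbed oracle does not suffice (Hazan and Koren, 2016). Agarwal et al. (2019) bypassed this barrier with linear perturbations, and proposed studying the resulting polynomial rates more closely. Foster et al. (2024) study black-box conversions from offline to online estimation for well-specified models.

**Restricted Adversaries.** Oracle-efficient learning is also possible when contexts come from smoothed distributions (Block et al., 2022; Voitovych et al., 2026). In that setting, Bhatt, Haghtalab and Shetty (2023) asked whether the logarithmic regret of mixture methods can be obtained oracle-efficiently. We treat the analogous question for unrestricted data and smoothly parametrized models.

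**Adaptive Perturbations.** Charikar et al. (2026) tune a scalar noise level for non-convex FTPL by optimizing a regret bound on the past data. We tune a matrix, and our noise grows in directions of high curvature, like the objective perturbation implicit in linear Thompson sampling (Agrawal and Goyal, 2013). We use the smoothing view of FTPL (Abernethy et al., 2014) and the relaxation method (Rakhlin, Shamir and Sridharan, 2012). Maximizing a determinant to obtain an isotropy condition goes back to Lewis (1979). Our comparison of a Lipschitz loss with linear shifts is related to the contraction inequality of Maurer (2016).

## 3 Matrix-Tuned FTPL

**Problem Setup.** Let $\Theta$ be the Euclidean unit ball of $\mathbb R^d$, and let $h(\theta,x)\in[-1,1]$ be a model. In round $t$, the learner sees a context $x_t$, predicts $\hat y_t\in[-1,1]$, and then sees $y_t\in[-1,1]$. Write $h_t=h(\cdot,x_t)$ and $F_t=\sum_{i\le t}(h_i-y_i)^2$. For a horizon $T\ge2$,
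$$\mathrm{Reg}_T=\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{\theta\in\Theta}F_T(\theta).$$
We write $|\cdot|$ for the Euclidean norm and $C$ for absolute constants.

**Smoothness.** The model is *$k$-smooth* if, for every context, its derivatives in $\theta$ of orders $0,\dots,k-1$ are $1$-Lipschitz in operator norm. In particular, $2$-smooth means that $h_t$ and $\nabla h_t$ are $1$-Lipschitz.

**Optimization Oracle.** Given a sum $F$ of square losses on contexts seen so far and a vector $v\in\mathbb R^d$, the oracle returns an exact minimizer of $F(\theta)-\langle v,\theta\rangle$ over $\Theta$. The learner may also evaluate the model on these contexts. Only the algorithm of Section 3.2 evaluates its derivatives.

**The Potential.** Fix an integer $J\ge1$, and let $P=\lceil C_0d\log T\rceil$ for a large absolute constant $C_0$. We assume $T\ge P^{90J}$, since Theorem 1 is otherwise trivial. Set
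$$\kappa=T^{1/3},\quad q=\kappa^{1/J},\quad c=P^8,\quad \Delta=8P^9,\quad \rho=P^{17}\kappa,\quad s=\sqrt{d\Delta/\kappa}.$$

The potential has two layers. For the inner layer, draw a level $j\in\{0,\dots,J\}$ with probability $p_j\propto q^{-j}$, and independent $g,g'\sim N(0,I)$. For an invertible matrix $A$ and a function $H$ on $\Theta$, define
$$v_j=P^jAg+\sqrt{\kappa q^j}\,g',\qquad \Lambda(H)=\max_A\Big\{\mathbb E\min_{\theta\in\Theta}\big[H(\theta)-\langle v_j,\theta\rangle\big]+c\log|\det A|\Big\}.\tag{1}$$

For the outer layer, draw $\sigma\sim N(0,I)$ conditioned on $|\sigma|\le P$, and draw $\xi$ uniformly from $[0,s]^d$. The *anchors* are the points $a\in\xi+s\mathbb Z^d$ with $|a|\le2$. Given $F$, let
$$G(\theta)=F(\theta)-\rho\langle\sigma,\theta\rangle-\kappa|\theta|^2,\qquad H_a(\theta)=G(\theta)+\kappa|\theta-a|^2.\tag{2}$$
The quadratic terms in $H_a$ cancel, so the oracle can minimize any linear perturbation of $H_a$. Finally, define
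$$\Psi_{\sigma,\xi}(F)=-8\log\sum_a e^{-\Lambda(H_a)/8},\qquad \Psi(F)=\mathbb E\,\Psi_{\sigma,\xi}(F).$$

> **Algorithm 1 (Matrix-Tuned FTPL).** The input is a closed interval $\mathcal I\subseteq[-1,1]$ containing the range of $h$. In round $t$:
> 1. Observe $x_t$. For each $y\in[-1,1]\cap T^{-1}\mathbb Z$, compute an estimate $\psi_y$ of $\Psi\big(F_{t-1}+(h_t-y)^2\big)$ to accuracy $1/T$.
> 2. Predict $\hat y_t\in\arg\min_{\hat y\in\mathcal I}\max_y\big[(\hat y-y)^2-\psi_y\big]$.

**Theorem 1 (Regret for smooth models).** *Let the model be $2$-smooth. Algorithm 1 can be implemented with $\mathrm{poly}(d,T)$ oracle calls and running time, with degree independent of $J$. Against any adaptive adversary, with probability at least $1-1/T$,*
$$\mathrm{Reg}_T\le P^{CJ}\,T^{\frac13+\frac{2}{3J}}.$$

For every fixed $\varepsilon>0$, this gives regret $\mathrm{poly}(d)\,T^{1/3+\varepsilon}$. When $d=T^{o(1)}$, optimizing $J$ gives $T^{1/3+o(1)}$. The full proof is in Appendix A.

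**Proof Sketch.** We show that the learner's loss exceeds the increase of $\Psi$ by only about $\kappa^{-2}$ per round. Since $\Psi(F)$ is within about $\kappa$ of $\min F$, the regret is about $\kappa+T/\kappa^2$.

An anchor carries weight only if $\min H_a$ is close to $\min G$. In that case $H_a$ grows quadratically, and its perturbed leader typically stays within about $\kappa^{-1/2}$ of $a$. There $h_t$ is affine up to an error of about $1/\kappa$, which costs $\kappa^{-2}$ in stability.

The affine part costs about $c|A^{-1}\nabla h_t|^2$, and this is where the tuning matters. The first-order condition in (1) forces the leader's prediction to have variance about $c^2|A^{-1}\nabla h_t|^2$. Under the square loss, predicting the mean saves exactly this variance, which covers the cost once $c$ is large.

The levels handle rare long excursions of the leader, by ensuring that they occur only together with strong isotropic noise. The tilt $\sigma$ serves only to make the sum over anchors computable.

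Because the labels are unrestricted, other curved losses reduce to the square loss.

**Corollary 2.** *Suppose the learner pays $\ell_t(\hat y_t)$, where $\ell_t$ is $L$-Lipschitz and $\mu$-strongly convex on $[-1,1]$ and is revealed after the prediction. Then the bound of Theorem 1 is achievable up to a factor $\frac\mu2(1+L/\mu)^2$.*

### 3.1 Listing near-minimizers

For $G$ as in (2), write $G_*=\min_\Theta G$ and $N(\alpha)=\{\theta\in\Theta:G(\theta)\le G_*+\alpha\}$. In the next two lemmas, $F$ is any fixed continuous function, the parameters $\kappa,\rho>0$ are free, and $\sigma\sim N(0,I)$.

The first lemma is a volumetric relative of the isolation lemma (Mulmuley, Vazirani and Vazirani, 1987). Let $B_r$ denote the centered ball of radius $r$.

**Lemma 3 (Isolation in volume).** *If $0<r\le1$ and $\rho\ge d^{3/2}\alpha/r^2$, then*
$$\mathbb E\,\mathrm{vol}\big(\mathrm{conv}\,N(\alpha)+B_r\big)\le e^5\,\mathrm{vol}(B_r).$$

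Thus a constant number of small balls cover all near-minimizers on average, in every dimension. The oracle can find such a cover.

**Lemma 4 (Listing).** *Let $0<\alpha\le\kappa$, let $n\ge128\sqrt d$ be an integer, and let $\rho\ge72d^4n^6\kappa$. There is a procedure, using evaluations and linearly perturbed minimizations of $F$, that outputs a finite set $Y\subset\Theta$ with*
$$\mathrm{dist}(\theta,Y)\le\frac{128}{n}\sqrt{d\alpha/\kappa}\qquad\text{for all }\theta\in N(\alpha).$$
*With probability at least $1-\beta$, its running time and $|Y|$ are at most $\mathrm{poly}(d,\log(2\kappa/\alpha),1/\beta)$.*

### 3.2 Higher smoothness

For smoother models, we run a linear forecaster on Taylor features at each listed point. The leader may move between these points many times, so we cannot pay for each restart separately. However, a future leader is listed while it is still about $\alpha$ behind. The ground that it then gains pays for its forecaster.

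**Theorem 5 (Regret for $k$-smooth models).** *There is an algorithm with $\mathrm{poly}(d,T)$ oracle calls and running time such that, for every $k$-smooth model and every fixed data sequence,*
$$\mathbb E\,\mathrm{Reg}_T\le C(d+1)^{k+7}\,T^{2/(k+2)}\log T.$$

## 4 Lower Bound

The lower bound allows a stronger oracle. It may minimize *any* continuous function of the predictions on the contexts seen so far, plus a linear term. Each evaluation of the model and its derivatives at a point also counts as a call. The learner must work for every valid oracle.

**Theorem 6.** *For every $k\ge1$ there is $c_k>0$ such that the following holds whenever $d\ge C\log T$. For every randomized learner making at most $2^d$ calls, there are a $k$-smooth model, a valid oracle and a fixed data sequence with*
$$\mathbb E\,\mathrm{Reg}_T\ge c_kT^{1/(k+1)}.$$

The construction places bumps of width $r$ and height about $r^k$ on about $r^{-2}$ concentric spheres. Each layer hides the inner ones from linear queries, so the learner must discover one bit per layer from the labels. Appendix B gives the details.

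For $d$ a large enough multiple of $\log T$, the budget $2^d$ exceeds any given polynomial in $T$. In this regime, unrestricted learners have regret $O(\log^2T)$, while the optimal oracle-efficient regret for $2$-smooth models is $T^{1/3+o(1)}$.

## 5 Conclusion

Curvature in the prediction helps a learner with an offline oracle, even on adversarial data, and the optimal exponent for models with Lipschitz gradients is $1/3$. For $k\ge3$, the exponent lies between $1/(k+1)$ and $\min\{1/3,\,2/(k+2)\}$, and we leave its exact value open. Our algorithms assume an exact oracle, and their polynomial factors are large. It would be interesting to beat $\sqrt T$ with a constant number of calls per round.

## References

- J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.
- N. Agarwal, A. Gonen, E. Hazan. Learning in non-convex games with an optimization oracle. COLT, 2019.
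- S. Agrawal, N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.
- A. Bhatt, N. Haghtalab, A. Shetty. Smoothed analysis of sequential probability assignment. arXiv:2303.04845, 2023.
- A. Block, Y. Dagan, N. Golowich, A. Rakhlin. Smoothed online learning is as easy as statistical learning. COLT, 2022.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- M. Charikar, C. Pabbaraju, A. Tewari. From non-convex to strongly convex: curvature-adaptive FTPL for online optimization. arXiv:2606.02948, 2026.
- D. Foster, Y. Han, J. Qian, A. Rakhlin. Online estimation via offline estimation: an information-theoretic framework. arXiv:2404.10122, 2024.
- Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. STOC, 1997.
- E. Hazan, T. Koren. The computational power of optimization in online learning. STOC, 2016.
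- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- D. Lewis. Ellipsoids defined by Banach ideal norms. *Mathematika*, 1979.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.
- G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.
- K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: from value to algorithms. NeurIPS, 2012.
- A. Suggala, P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. ALT, 2020.
- S. Voitovych, A. Block, A. Rakhlin, A. Shetty. Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499, 2026.
- V. Vovk. Competitive on-line statistics. *International Statistical Review*, 2001.

## Appendix A: Proofs from Section 3

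### A.1 Proof of Lemma 3

Let $K(\sigma)=\mathrm{conv}\,N(\alpha)$. Adding two near-optimality inequalities and passing to convex hulls gives
$$\langle\sigma-\sigma',\theta-\theta'\rangle\ge-2\alpha/\rho\qquad\text{for }\theta\in K(\sigma),\ \theta'\in K(\sigma').$$
We use the change of variables of Minty (1962). Put $\tau=d^{-1/2}$ and $Z_p=\{z:z\in K(p-\tau z)+B_r\}$. For $z,z'\in Z_p$, with corresponding points $\theta,\theta'$,
$$|z-z'|\,(|z-z'|-2r)\le\langle z-z',\theta-\theta'\rangle\le\frac{2\alpha}{\rho\tau}\le\frac{2r^2}{d}.$$
So $Z_p$ has diameter at most $2r(1+\frac1{2d})$. The isodiametric inequality gives $\mathrm{vol}(Z_p)\le e^{1/2}\mathrm{vol}(B_r)$.

Let $\varphi$ be the Gaussian density. Every $z\in Z_p$ has $|z|\le2$, so $\varphi(p-\tau z)\le\varphi(p)e^{2\tau|p|}$. Substituting $p=\sigma+\tau z$,
$$\mathbb E\,\mathrm{vol}(K(\sigma)+B_r)=\iint\mathbf 1\{z\in Z_p\}\,\varphi(p-\tau z)\,dz\,dp\le e^{1/2}\,\mathrm{vol}(B_r)\,\mathbb E e^{2\tau|\sigma|}.$$
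Gaussian concentration bounds the last expectation by $e^{2\tau\sqrt d+2\tau^2}\le e^4$. ∎

### A.2 Proof of Lemma 4

For $S=2,1,\frac12,\dots$, we maintain a list $Y_S$ with
$$Y_S\subset N(\kappa S^2),\qquad N(\alpha)\subset Y_S+B_S,\qquad\alpha\le\kappa S^2.$$
A minimizer of $H_0$ serves as $Y_2$. For the analysis, put $\omega=S/n$, $r=S/(6dn^2)$ and
$$W_S=\mathrm{vol}\big(\mathrm{conv}\,N(2\kappa S^2n^2)+B_r\big)\big/\mathrm{vol}(B_r).$$
Lemma 3 gives $\mathbb EW_S\le e^5$.

**Refining a point $y\in Y_S$.** Start with the subspace $E=\{0\}$, and let $\lambda=2\kappa Sn$. For each vector $e$ in an orthonormal basis of $E^\perp$, taken with both signs, compute a minimizer $\theta_e$ of $H_y-\lambda\langle e,\cdot\rangle$. If some $e$ has $\langle e,\theta_e-y\rangle>\omega$, add $\theta_e-y$ to $E$ and repeat. This takes $O(d^2)$ calls.

Any $\theta\in N(\alpha)$ with $|\theta-y|\le S$ satisfies $H_y(\theta)\le G_*+2\kappa S^2$. Optimality of $\theta_e$ therefore gives $\langle e,\theta-\theta_e\rangle\le2\kappa S^2/\lambda=\omega$. At termination, $\langle e,\theta-y\rangle\le2\omega$ for every tested $e$.

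Let $m=\dim E$. Output the grid of spacing $\omega$ on the cube $[-S,S]^m$ centered at $y$ in $y+E$. It has a point within $2\sqrt d\,S/n\le S/64$ of every such $\theta$.

To bound the size of this grid, note that
$$G(\theta_e)\le G(y)+\lambda|\theta_e-y|-\kappa|\theta_e-y|^2\le G(y)+\frac{\lambda^2}{4\kappa}\le G_*+2\kappa S^2n^2.$$
Hence $\mathrm{conv}\,N(2\kappa S^2n^2)$ contains an $m$-simplex of $m$-volume at least $\omega^m/m!$. A $d$-ball of radius $r$ has at most $(2r)^m$ times the volume of a $(d-m)$-ball of radius $r$. It follows that $W_S\ge(\omega/(2rd))^m=(3n)^m$, which is at least the grid size $(2n+1)^m$.

**Passing to the next scale.** If $S<64\sqrt{\alpha/\kappa}$, stop and return the projections onto $\Theta$ of all grid points. They have the claimed covering radius.

Otherwise $\alpha\le\eta:=\kappa(S/64)^2$. For each grid point $b$, compute a minimizer $\theta_b$ of $H_b$. If $b$ is within $S/64$ of some $\theta\in N(\alpha)$, then
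$$G(\theta_b)+\kappa|\theta_b-b|^2\le G_*+2\eta,$$
so $\theta_b\in N(2\eta)$ and $|\theta_b-\theta|\le S/16$.

Keep the points $\theta_b$ whose $G$-value is within $2\eta$ of the best one found. They include all the points just described, and they lie in $N(4\eta)$. Let $Y_{S/2}$ be a maximal $S/4$-separated subset of them. The invariant is preserved. The radius-$r$ balls around these points are disjoint, so $|Y_{S/2}|\le W_S$.

The total work is at most $\mathrm{poly}(d)(\sum_SW_S)^3$, and there are $O(\log(2\kappa/\alpha))$ scales. Markov's inequality finishes the proof. ∎

### A.3 Proof of Theorem 1

Let $F$ be a sum of at most $T$ square losses, and put $\alpha=P^{11}$. Our assumptions give
$$\kappa\ge q\ge P^{30},\qquad(J+1)d\le P,\qquad\tfrac12q^{-j}\le p_j\le q^{-j},\qquad\sum_jp_jP^{2j}\le2.$$
We fix $\sigma$ and $\xi$ until Step 7. In expressions of the form $\sum_jp_j\mathbb E[\cdot]$, the expectation is over $g,g'$.

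#### Step 1: The optimal matrix

Let $H=H_a$. Its oscillation on $\Theta$ is at most $T^2$. Let $\theta^\circ$ minimize $H$, and define
$$\gamma=H-H(\theta^\circ),\qquad D(v)=\max_{\theta\in\Theta}\big[\langle v,\theta-\theta^\circ\rangle-\gamma(\theta)\big].$$
The function $D$ is convex, and $0\le D(v)\le2|v|$. The objective in (1) equals
$$\min H+c\log|\det A|-\sum_jp_j\mathbb ED(v_j).$$
At $A=I$ this is at least $\min H-T$. By Jensen's inequality,
$$\mathbb ED(v_0)\ge\mathbb E|Ag|-T^2\ge\|A\|/2-T^2,$$
so the objective is below $\min H-T$ when $\|A\|\ge T^3$. It also tends to $-\infty$ as $A$ becomes singular. The maximum is therefore attained, and
$$\Lambda(H)\le\min H+3cd\log T\le\min H+P^9.\tag{3}$$

The objective depends only on $AA^\top$, so we take the maximizer $A$ to be positive definite. Let $\theta_j$ minimize $H-\langle v_j,\cdot\rangle$. It is almost surely unique because $v_j$ has a density. Differentiating with respect to all entries of $A$ gives
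$$\sum_jp_jP^j\,\mathbb E[\theta_jg^\top]=cA^{-1}.\tag{4}$$
In particular, $\|A^{-1}\|\le2/c$ and $I\preceq A\preceq T^3I$.

#### Step 2: Only active anchors carry weight

Let $m_a=\min H_a-G_*\ge0$ and $m_*=\min_am_a$. Rounding a minimizer of $G$ to the grid shows that $m_*\le\kappa s^2d/4=d^2\Delta/4$. Call $a$ *active* if $m_a\le m_*+\Delta$. Active anchors satisfy $m_a\le\alpha$.

With $\epsilon=1/(2d^2)$, we have $H_a(\theta)-G_*\ge(1-\epsilon)m_a+\epsilon\kappa|\theta-a|^2$. Taking $A=I$ in (1), and using $\mathbb E\langle v_j,a\rangle=0$, gives
$$\Lambda(H_a)-G_*\ge(1-\epsilon)m_a-\frac{\sum_jp_j\mathbb E|v_j|^2}{4\epsilon\kappa}\ge(1-\epsilon)m_a-P^3.\tag{5}$$
For an inactive anchor, this is at least $m_*+3P^9-P^3$. For the best anchor, (3) gives $\Lambda(H_a)-G_*\le m_*+P^9$. There are at most $e^P$ anchors. Hence the inactive ones have total mass at most $T^{-10}$ under the weights $\pi_a\propto e^{-\Lambda(H_a)/8}$.

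Since $|G_*-\min F|\le\rho P+\kappa$, inequalities (3) and (5) also give
$$|\Psi_{\sigma,\xi}(F)-\min F|\le2P^{18}\kappa.\tag{6}$$

#### Step 3: A budget for the noise

In Steps 3–6, fix an active anchor $a$. Then $\kappa|\theta-a|^2\le\gamma(\theta)+\alpha$ for all $\theta$. Consequently,
$$\kappa|\theta-\theta^\circ|^2\le2\gamma(\theta)+4\alpha,\qquad D(v)\le\frac{|v|^2}{2\kappa}+2\alpha.\tag{7}$$
By the definition of $\theta_j$,
$$D(v_j)\le\langle P^jAg,\theta_j-\theta^\circ\rangle+D\big(\sqrt{\kappa q^j}\,g'\big).$$
By (4), the first term has mean $cd$ over $(j,g,g')$. Therefore
$$\sum_jp_j\mathbb ED(v_j)\le cd+\frac{(J+1)d}2+2\alpha\le3\alpha.\tag{8}$$

#### Step 4: Each level is localized by the next

Let $\mathcal E$ be the event $|g|,|g'|\le P/12$. It fails with probability at most $T^{-10}$. We claim that on $\mathcal E$,
$$\langle v_j,\theta-\theta^\circ\rangle-\gamma(\theta)\ge-4\quad\Longrightarrow\quad|\theta-\theta^\circ|^2\le S_j^2:=\frac{C\alpha q^{j+1}}\kappa.\tag{9}$$
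For $j=J$ this is trivial, since $q^J=\kappa$. For $j<J$, Jensen's inequality and (8) give
$$\mathbb ED(P^{j+1}Ag)\le X:=6\alpha q^{j+1}.$$
Fix $\theta$, and put $u=P^{j+1}A(\theta-\theta^\circ)$ and $\gamma=\gamma(\theta)$. We have $D(P^{j+1}Ag)\ge(\langle g,u\rangle-\gamma)\mathbf 1\{\langle g,u\rangle>0\}$. Taking expectations gives $X\ge|u|/\sqrt{2\pi}-\gamma/2$, so $|u|\le3(X+\gamma)$.

On $\mathcal E$, the premise of (9) now implies
$$\gamma\le4+\frac{|u|}{12}+\frac P{12}\sqrt{\kappa q^j}\,|\theta-\theta^\circ|\le4+\frac{X+\gamma}4+\frac\kappa8|\theta-\theta^\circ|^2+P^2q^j.$$
By (7), the third term on the right is at most $\gamma/4+\alpha/2$. Hence $\gamma\le C\alpha q^{j+1}$, and (7) proves the claim.

#### Step 5: Stability

Write $h$ for the model on the current context. Put $w=\nabla h(\theta^\circ)$ and $f=(h-y)^2\in[0,4]$. Let $\bar y_a$ and $V$ be the mean and variance of $h(\theta_j)$ over $(j,g,g')$. Let $\theta_j'$ minimize $H+f-\langle v_j,\cdot\rangle$, and set
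$$M_j=H(\theta_j')-H(\theta_j)-\langle v_j,\theta_j'-\theta_j\rangle\ge0,\qquad Z_j=f(\theta_j)-f(\theta_j')-M_j\in[0,4].$$
Using the same matrix $A$ in $\Lambda(H+f)$ gives
$$\Lambda(H+f)-\Lambda(H)\ge\sum_jp_j\mathbb E[f(\theta_j)-Z_j]=(\bar y_a-y)^2+V-\sum_jp_j\mathbb EZ_j.\tag{10}$$

Fix $j$, and let $B=(P^{2j}A^2+\kappa q^jI)^{1/2}$. Then $v_j=B\zeta$ with $\zeta\sim N(0,I)$. Both $\theta_j$ and $\theta_j'$ satisfy the premise of (9). So on $\mathcal E$,
$$|f(\theta_j)-f(\theta_j')|\le4|\langle w,\theta_j-\theta_j'\rangle|+4S_j|\theta_j-\theta_j'|\le\ell\,|B(\theta_j-\theta_j')|,$$
where
$$\ell=4|A^{-1}w|+C\sqrt{\alpha q}/\kappa\le P^{-7}.$$

Put $\tau=\ell\sqrt d$, and consider the nonnegative second differences
$$Q_i=D(v_j+\tau Be_i)+D(v_j-\tau Be_i)-2D(v_j).$$
Evaluate one shifted maximum at $\theta_j$ and the other at $\theta_j'$. This gives $Q_i\ge\tau|\langle e_i,B(\theta_j-\theta_j')\rangle|-M_j$. Choosing the largest coordinate shows that $Z_j\le\sum_iQ_i$ on $\mathcal E$.

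Shifting the Gaussian density gives
$$\mathbb EQ_i=2\,\mathbb E\Big[D(B\zeta)\big(e^{-\tau^2/2}\cosh(\tau\zeta_i)-1\big)\Big]\le2\tau^2P^2\,\mathbb ED(v_j)+T^{-10}.$$
Here we used $\tau P\le1$ on the event $|\zeta_i|\le P$. On its complement, we used $D(B\zeta)\le2T^4|\zeta|$ and the Gaussian tail. Summing over $i$ and $j$ and applying (8),
$$\sum_jp_j\mathbb EZ_j\le6d^2P^2\alpha\ell^2+T^{-5}\le P^{15}\ell^2+T^{-5}.\tag{11}$$

#### Step 6: The variance pays for stability

Let $e$ be a unit vector with $\langle e,A^{-1}w\rangle=|A^{-1}w|$. By (4),
$$c|A^{-1}w|=\sum_jp_jP^j\,\mathbb E\big[\langle w,\theta_j-\theta^\circ\rangle\langle g,e\rangle\big].$$
By smoothness, $\langle w,\theta_j-\theta^\circ\rangle$ equals $h(\theta_j)-\bar y_a$, plus a constant, plus an error of magnitude at most $|\theta_j-\theta^\circ|^2/2$. The constant contributes zero. Apply Cauchy–Schwarz to the first part. Bound the error by (9) on $\mathcal E$ and by $2$ elsewhere. This yields
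$$c|A^{-1}w|\le\sqrt{2V}+CP^J\alpha q/\kappa.$$
Thus $\ell^2\le64V/P^{16}+P^{2J+C}q^2/\kappa^2$. Since $P\ge64$, inequalities (10) and (11) give, for every $y\in[-1,1]$,
$$(\bar y_a-y)^2\le\Lambda(H_a+f)-\Lambda(H_a)+\delta,\qquad\delta:=P^{2J+C}q^2/\kappa^2.\tag{12}$$

#### Step 7: Summing the regret

Define $\bar y_a$ in the same way for inactive anchors, and let $\bar y=\sum_a\pi_a\bar y_a\in\mathcal I$. For inactive anchors, we use only $\Lambda(H_a+f)\ge\Lambda(H_a)$. The function $x\mapsto e^{-x^2/8}$ is concave on $[-2,2]$, so Step 2 and (12) give
$$e^{-[\Psi_{\sigma,\xi}(F+f)-\Psi_{\sigma,\xi}(F)]/8}\le e^{\delta/8}e^{-(\bar y-y)^2/8}+T^{-10}.$$
Take logarithms and average over $\sigma,\xi$. By Jensen's inequality, the single prediction $\mathbb E\bar y$ satisfies
$$(\mathbb E\bar y-y)^2\le\Psi(F+f)-\Psi(F)+2\delta\qquad\text{for all }y\in[-1,1].$$

The potential $\Psi$ is $1$-Lipschitz in the supremum norm. If the estimates $\psi_y$ are accurate, the prediction of Algorithm 1 therefore satisfies the same inequality with an extra $10/T$. Telescoping and using (6),
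$$\mathrm{Reg}_T\le4P^{18}\kappa+2T\delta+10\le P^{CJ}T^{\frac13+\frac2{3J}}.$$

#### Step 8: Computing the potential

*The inner layer.* On the set $I\preceq A\preceq T^3I$, the objective in (1) is concave. One oracle call gives an unbiased supergradient, namely the symmetric part of $cA^{-1}-P^j\theta_jg^\top$. Its second moment is $\mathrm{poly}(T)$. Projected stochastic gradient ascent, followed by a Monte Carlo evaluation, thus estimates $\Lambda(H_a)$ in polynomial time, with any inverse-polynomial error and failure probability.

*The active anchors.* Apply Lemma 4 with $n=P^2$. Conditioning on $|\sigma|\le P$ at most doubles its failure probability. The resulting list $Y$ covers $N(\alpha)$ within distance $s/d$, and it does not depend on $\xi$.

Let $a$ be active, let $\theta$ minimize $H_a$, and let $a'$ be the anchor nearest to $\theta$. Then $\theta\in N(\alpha)$. Also, $m_a\le m_{a'}+\Delta$ implies
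$$|\theta-a|^2\le|\theta-a'|^2+s^2/d.$$
Since $a'$ is nearest in every coordinate, $\|\theta-a\|_\infty\le s/2+s/d$. So every active anchor lies in a cube of side $s(1+4/d)$ centered at a point of $Y$. On average over $\xi$, such a cube contains at most $e^4$ anchors.

*The outer layer.* By Step 2, summing only over the anchors in these cubes changes $\Psi_{\sigma,\xi}$ by $O(T^{-10})$. Cap the work at a fixed polynomial, which is exceeded with probability at most $T^{-4}$, and return $0$ if the cap is reached. Clip each estimate to $[-T^2,T^2]$, which contains the true value by (6). The resulting bias is $O(T^{-2})$.

Averaging polynomially many fresh samples of $(\sigma,\xi)$ gives accuracy $1/T$ with failure probability at most $T^{-4}$, conditionally on the past. A union bound over the rounds and grid labels completes the proof. ∎

### A.4 Proof of Corollary 2

Let $g_t\in\partial\ell_t(\hat y_t)$ with $|g_t|\le L$, and put $y_t=\hat y_t-g_t/\mu$. Strong convexity gives
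$$\ell_t(\hat y_t)-\ell_t(u)\le\tfrac\mu2\big[(\hat y_t-y_t)^2-(u-y_t)^2\big]\qquad\text{for all }u\in[-1,1].$$
Let $R=1+L/\mu$. Run Algorithm 1 on the model $h/R$ and labels $y_t/R$ with $\mathcal I=[-1/R,1/R]$, and multiply its predictions by $R$. ∎

### A.5 Proof of Theorem 5

Let $p\le(d+1)^{k-1}$ be the number of multi-indices $\nu$ of degree below $k$. We may assume $d,p\le T$, since the bound is otherwise trivial. In this proof, set
$$r=T^{-1/(k+2)},\quad\alpha=C_1p\log T,\quad\kappa=\alpha/r^2,\quad n=\lceil128\sqrt d\rceil,\quad\rho=72d^4n^6\kappa,$$
where $C_1$ is a large constant. Draw $\sigma\sim N(0,I)$ once, and let $G_t$ and $N_t$ correspond to $F_t$.

**The algorithm.** After each round $u\ge0$, use Lemma 4 to list an $r$-cover of $N_u(\alpha)$. With probability at least $1-1/T$, all lists together take time at most $T^C$. If this budget is exceeded, predict $0$ thereafter. This adds at most $4$ to the expected regret.

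For each listed point $a$, start a Vovk–Azoury–Warmuth forecaster on the features $\phi_t=(\partial^\nu h_t(a))_\nu\in[-1,1]^p$, and clip its predictions to $[-1,1]$. Its regret against any $w\in\mathbb R^p$ is at most $|w|^2+p\log(1+T)$ (Cesa-Bianchi and Lugosi, 2006, Theorem 11.8).

Aggregate the forecasters by exponential weights with rate $1/8$. Each has prior weight $T^{-C}$ and copies the aggregate prediction until it starts (Freund et al., 1997). By exp-concavity, the regret against any forecaster since its start is at most $8C\log T$.

**Regret on an interval.** If $|\theta-a|\le r$, the Taylor coefficients $w_\nu=(\theta-a)^\nu/\nu!$ satisfy $|w|^2\le e$ and $|\langle w,\phi_t\rangle-h_t(\theta)|\le r^k$. Let $L_t$ be the learner's cumulative loss. For $C_1$ large enough, every $\theta\in N_u(\alpha)$ and $t\ge u$ then satisfy
$$L_t-L_u\le G_t(\theta)-G_u(\theta)+(\alpha-4)+5r^k(t-u).\tag{13}$$

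**Combining intervals.** Let $R_t=L_t-\min G_t-5r^kt$. We show by induction that $R_t\le R_0+\alpha$. Let $\theta$ minimize $G_t$, and let $u$ be the first time with $\theta\in N_u(\alpha)$.

If $u=0$, the claim follows from (13). Otherwise, the gap $G_u(\theta)-\min G_u$ is at least $\alpha-4>0$, because it changes by at most $4$ per round. Hence $u<t$, and (13) gives $R_t\le R_u$.

Consequently, $\mathrm{Reg}_T\le\alpha+5Tr^k+2\rho|\sigma|+\kappa$. Taking expectations proves the theorem. ∎

## Appendix B: Proofs from Section 4

To prove Theorem 6, set
$$r_0=\tfrac1{20}T^{-1/(2k+2)},\qquad r=r_0/32,\qquad M=\lfloor T^{1/(k+1)}\rfloor.$$
The assumption on $d$ ensures that $2M\le(3/2)^{d-1}$ and $d\ge5$.

#### Step 1: Disjoint nets

We construct finite subsets $W_i^\pm$ of the unit sphere, for $i\le M$. Each has covering radius at most $14r_0$, and all their points, within and across sets, are at least $r_0$ apart.

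Choose the sets one at a time. Each is a maximal $10r_0$-separated subset of the points at distance at least $r_0$ from the earlier sets.

To check the covering radius, fix a unit vector $v$. Pack the ball of radius $3r_0$ in $v^\perp$ and lift the packing to the sphere. This gives at least $(3/2)^{d-1}$ points within $4r_0$ of $v$, pairwise at least $2r_0$ apart. Each earlier set has at most one point at distance less than $5r_0$ from $v$, so it excludes at most one of them. Some point survives, and by maximality the new set comes within $10r_0$ of it.

#### Step 2: Layers of bumps

Let $R_i=\frac34-100ir_0^2\ge\frac12$. For each $w\in W_i^b$, place a center at $R_iw+\zeta_w$. The jitters $\zeta_w$ are independent and uniform in the ball of radius $r_0/8$ in $w^\perp$. Define
$$\psi_i^b(\theta)=z\sum_{w\in W_i^b}\Big(1-\frac{|\theta-R_iw-\zeta_w|^2}{r^2}\Big)_+^{k+1},\qquad z=c_k'r^k\le\tfrac12.$$
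The points $R_iw$ are at least $r_0/2$ apart, so the bumps have disjoint supports inside $\The}$, where $\The}:=\Theta$. For small enough $c_k'$, depending only on $k$, every signed sum of the bumps is $k$-smooth. We use two further properties.

**(a)** For every unit vector $v$ and sign $b$, some center of $\psi_i^b$ has inner product at least
$$R_i(1-98r_0^2)-14r_0^2/8\ge R_i-76r_0^2$$
with $v$. Every center of a later layer has norm at most $R_i-99r_0^2$.

**(b)** A fixed point lies in the support of a layer after $i$ with probability at most $4^{-(d-1)}$, even conditionally on layers $1,\dots,i$. Indeed, at most one bump can reach the point, and its jitter must then lie in a given ball of radius $r$.

#### Step 3: The instance

Draw independent uniform signs $b_1,\dots,b_M$. On the contexts $i\in\{1,\dots,M\}$, let
$$h(\theta,i)=\psi_i^+(\theta)-\psi_i^-(\theta)+b_i\sum_{i'>i}\big(\psi_{i'}^+(\theta)+\psi_{i'}^-(\theta)\big).$$
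Stage $i$ presents context $i$ for $\lceil1/(6z^2)\rceil$ rounds, with independent labels in $\{\pm1\}$ of mean $zb_i$. The sequence is cut off at time $T$, and the last stage is extended if necessary.

Any center $\theta^\star$ of $\psi_M^{b_M}$ has $h(\theta^\star,i)=zb_i$ for all $i$. Hence
$$\mathbb E\,\mathrm{Reg}_T\ge\sum_t\mathbb E(\hat y_t-zb_{x_t})^2\ge z^2\sum_t\Pr[\hat y_tb_{x_t}\le0].\tag{14}$$

#### Step 4: The oracle does not see later layers

In the *censored game*, queries during stage $i$ are answered for the model with all later layers deleted. The real oracle returns the censored answer whenever that answer is valid.

Consider a query with linear term $-\langle v,\theta\rangle$. A point at height $u$ in a later bump has predictions $u(b_1,\dots,b_i)$ on the contexts seen so far. By (a), we can translate it to a bump of $\psi_i^{b_i}$ without decreasing $\langle v,\theta\rangle$. The translated point has the same predictions. So a censored minimizer is a true minimizer unless it lies in a later support. Evaluations also agree outside those supports.

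In the censored game, the transcript through stage $i$ is independent of the later jitters. By (b), the two games differ with probability at most $2^d\,4^{-(d-1)}\le1/8$.

#### Step 5: Concluding

During stage $i$ of the censored game, the learner's only information about $b_i$ comes from the labels of that stage. The two label distributions have KL divergence $z\log\frac{1+z}{1-z}\le3z^2$. By Pinsker's inequality, $\Pr[\hat y_tb_i\le0]\ge1/4$ as long as at most $1/(6z^2)$ of these labels have been seen. In the real game, this probability is at least $1/8$.

Substituting into (14),
$$\mathbb E\,\mathrm{Reg}_T\ge\tfrac18\min\{Tz^2,\,M/6\}\ge c_kT^{1/(k+1)}.$$
Some realization of the jitters, signs and labels attains at least this average. ∎
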